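# The Exact Cost of Confounder Selection in High-Dimensional Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsity prior shared by the exposure, mediator and outcome models selects a single adjustment set for a mediation analysis. Consistency results for such priors assume strong confounders, so they do not reveal what sharing gains. We ask how close joint selection comes to the oracle that knows the confounders when their strengths are unrestricted. We answer exactly in the Gaussian linear structural equation model with $s$ relevant covariates among $P$, where $s\log P=o(N)$ and $\log s=o(\log P)$. Distance to the oracle is measured in units of $v\,s\log P/N$, where $v/\sqrt N$ is the oracle's standard error. The smallest achievable worst-case distance is $1$. With independent covariates, joint selection with penalty $(1+o(1))\log P$ per covariate attains $1$, whereas separate selection gives between $2$ and $2\sqrt2$. With dependent covariates, that penalty gives an unbounded distance, and no larger penalty gives less than $2$. A new estimator, built from a difference of two penalized likelihoods, attains $1$ for every design without knowing $s$. The minimax risk for the natural direct and indirect effects is then asymptotically $v^2\{1/N+(s\log P/N)^2\}$, with no unspecified constant.

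## 1 Introduction

A mediation analysis involves three regressions, and a covariate that matters in any two of them can bias the estimated effects. Kim and Kim [2026] therefore link the three through one sparsity-inducing prior, under which each active covariate costs a factor of order $N^{-\gamma}/P$. Their theory concerns confounders of fixed strength and concludes with an oracle property. Selecting in each model separately can also recover such confounders, so this property cannot separate the two approaches.

We ask a quantitative question instead. *How far from the oracle estimate can joint selection be, and can any procedure be closer?* We study it in the linear Gaussian version of the three models, keeping the prior price per covariate. There are four results.

(*The gain from sharing*). With independent covariates, joint selection reduces the worst-case distance of separate selection by a factor between $2$ and $2\sqrt2$ (Theorem 5.1).

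(*The effect of proxies*). With dependent covariates and a prior factor $P^{-\lambda}$ per covariate, the constant for joint selection is $\max\{\lambda,\lambda/(\lambda-1)\}$ (Theorem 5.2).

(*An optimal estimator*). No estimator has a constant below $1$. Polarized selection attains $1$ with no condition on the design (Theorem 5.3).

(*The minimax risk*). Corollary 5.4 gives the exact asymptotic risk, including the boundary $s\log P\asymp\sqrt N$ at which oracle efficiency is lost.

**Related work.** Linked priors for confounder selection go back to Wang et al. [2012]. Kim et al. [2023] share the Dirichlet prior of Linero [2018] between two forests. Belloni et al. [2014] adjust for the union of separate selections and obtain valid inference when $s\log P=o(\sqrt N)$.

The closest results are those of Ren et al. [2015] and Cai and Guo [2017]. Under eigenvalue conditions, they identify the rate $N^{-1/2}+s\log P/N$ for a precision matrix entry and for a regression coefficient, up to constant factors. Collier et al. [2017] give the related rates for sparse quadratic functionals. Sharp constants are known for estimating a whole sparse coefficient vector [Guo et al., 2024] and for detecting one [Ingster et al., 2010]. We know of no published sharp constant for a causal effect in this setting, even for a single treatment coefficient, which our theorems also cover.

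Three ideas below are borrowed. The lower bound uses variance-matched sparse priors, as in Ingster et al. [2010]. Estimating a covariance by a difference of two scale estimates is due to Gnanadesikan and Kettenring [1972]. The blow-up at a minimal penalty, and the merit of doubling that penalty, parallel the findings of Birgé and Massart [2007] for prediction.

## 2 Notation and estimands

For $i=1,\dots,N$ we observe covariates $\boldsymbol X_i\in\mathbb R^P$, an exposure $A_i$, a mediator $M_i$ and an outcome $Y_i$ satisfying

$$
\begin{aligned}
A_i&=\boldsymbol X_i^\top\beta_A+\sigma_AE_{i1},\\
M_i&=\boldsymbol X_i^\top\beta_M+\tau_MA_i+\sigma_ME_{i2},\\
Y_i&=\boldsymbol X_i^\top\beta_Y+\tau_YA_i+\tau_Y'M_i+\sigma_YE_{i3}.
\end{aligned}\tag{1}
$$

The $N\times3$ matrix $E$ has independent standard normal entries and is independent of the design matrix $X$. Per unit of exposure, the natural direct effect is $\delta=\tau_Y$ and the natural indirect effect is $\zeta=\tau_M\tau_Y'$.

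Let $\mathcal C$ be the union of the supports of $\beta_A,\beta_M,\beta_Y$, and write $L=\log P$. Throughout, $s\ge1$ and

$$
|\mathcal C|\le s,\qquad P\to\infty,\qquad sL=o(N),\qquad \log s=o(L).\tag{2}
$$

This includes the regime of Kim and Kim [2026], in which $s$ is fixed and $\log P=o(N)$.

Let $\Sigma$ be the covariance of $(A_i,M_i,Y_i)$ given $\boldsymbol X_i$, with Cholesky factorization $\Sigma=TT^\top$. Each of $\zeta,\delta,\tau_M$ is a smooth function $\psi(\Sigma)$ that is unchanged when $\Sigma$ is rescaled. Regressing each error on the preceding ones gives, for small symmetric $D$,

$$
\psi\{T(I+D)T^\top\}=\psi(\Sigma)+\operatorname{tr}(GD)+O(\|D\|^2),\tag{3}
$$

with the symmetric matrix $G$ specified as follows.

| $\psi$ | $\operatorname{tr}(GD)$ | $p$ | $q$ |
|---|---|---|---|
| $\zeta$ | $pD_{12}+qD_{23}$ | $\tau_Y'\sigma_M/\sigma_A$ | $\tau_M\sigma_Y/\sigma_M$ |
| $\delta$ | $pD_{13}+qD_{23}$ | $\sigma_Y/\sigma_A$ | $-\tau_M\sigma_Y/\sigma_M$ |
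| $\tau_M$ | $pD_{12}$ | $\sigma_M/\sigma_A$ | $0$ |

In each case there are orthonormal vectors $e_+,e_-$ with

$$
G=\frac v2\,(e_+e_+^\top-e_-e_-^\top),\qquad v=\sqrt{p^2+q^2}.\tag{4}
$$

Let $W$ be the $N\times3$ matrix with rows $(A_i,M_i,Y_i)$. Let $\Pi_S$ project onto the columns of $X$ indexed by $S$, and put

$$R_S=W^\top(I-\Pi_S)W.$$

Then $\psi(R_S)$ is the least squares estimate adjusted for $S$. The *oracle estimate* is $\psi(R_{\mathcal C})$. Given $X$, the matrix $R_{\mathcal C}$ is Wishart, so the oracle is asymptotically normal with variance $2\operatorname{tr}(G^2)/N=v^2/N$. For $\zeta$ this is the variance of Sobel [1982].

## 3 A criterion for comparing selection procedures

Fix a compact set $\mathcal K$ of positive definite matrices, with nonempty interior, on which $v>0$. Let $\mathfrak P_{\rm all}$ consist of all laws (1) with $|\mathcal C|\le s$ and $\Sigma\in\mathcal K$. The law of $X$ and the sizes of the coefficients are unrestricted. Let $\mathfrak P_{\rm ind}$ be the subclass in which $X$ has independent standard normal entries.

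**Definition 3.1 (Selection Cost).** The selection cost of an estimator $\hat\psi$ over a class $\mathfrak P$ is the infimum of the constants $c$ for which

$$
\sup_{\mathfrak P}\Pr\Big\{|\hat\psi-\psi(R_{\mathcal C})|>c\,v\,\frac{s\log P}{N}\Big\}\longrightarrow0 .
$$

The cost is infinite if there is no such constant.

A cost of $c$ thus allows a displacement of $c\,s\log P/\sqrt N$ oracle standard errors. For $N=250$, $s=5$ and $P=2000$, dimensions used by Kim and Kim [2026], this is about $2.4c$.

## 4 Selection procedures

### 4.1 Joint and separate selection

Let $\ell_1(S),\ell_2(S),\ell_3(S)$ be $N/2$ times the logarithms of the residual sums of squares in the three regressions (1), fitted with the covariates in $S$. These sums of squares are the Cholesky pivots of $R_S$, so

$$\ell(S):=\ell_1(S)+\ell_2(S)+\ell_3(S)=\tfrac N2\log\det R_S.$$

A *price* is a sequence $\Lambda$ with

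$$\Lambda\ge L+3\log L,\qquad \Lambda/L\to\lambda\in[1,\infty).$$

For $\gamma\ge3$, the prior factor $N^{-\gamma}/P$ corresponds to $\Lambda=L+\gamma\log N$. In particular, it has $\lambda=1$ whenever $P$ grows faster than every power of $N$.

Using maximized likelihoods in place of marginal likelihoods, the shared prior gives

$$
\pi(S\mid\mathcal D)\propto\exp\{-\ell(S)-|S|\Lambda\},\qquad |S|\le K:=\lfloor N/L\rfloor.\tag{5}
$$

*Joint selection* reports $\psi(R_{\hat S})$, where $\hat S$ is either a mode of (5) or a draw from it. The results hold for both choices.

*Separate selection* obtains $\hat S_k$ in the same way from $\ell_k$, for $k=1,2,3$. It reports $\psi(R_{\hat S_1\cup\hat S_2\cup\hat S_3})$.

### 4.2 Polarized selection

By (3) and (4), the effect is locally a difference of two residual variances. We let each variance choose its own covariates. For nonzero $u\in\mathbb R^3$, define

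$$
F(u)=\min_{|S|\le K}\Big\{\frac N2\log(u^\top R_Su)+|S|\Lambda\Big\}.
$$

Let $\tilde R$ be the residual matrix from a pilot run of joint selection at price $2L$. Evaluate $T,v,e_\pm$ at $\tilde R$, and mark these values with tildes. The *polarized estimator* is

$$
\hat\psi_{\rm pol}=\psi(\tilde R)+\frac{\tilde v}{N}\{F(u_+)-F(u_-)\},\qquad u_\pm=\tilde T^{-\top}\tilde e_\pm .\tag{6}
$$

For the indirect effect, the two responses $Wu_\pm$ are proportional to the pilot values of

$$
\frac{M-\tau_MA}{\sigma_M}\pm\frac1v\Big(p\,\frac A{\sigma_A}+q\,\frac{Y-\tau_YA-\tau_Y'M}{\sigma_Y}\Big).
$$

The penalties remain in the estimate (6). Any fit gained by selecting a spurious covariate is therefore offset by that covariate's price.

## 5 Theoretical properties

Let $\varrho=\max_{\mathcal K}(|p|+|q|)/v$, which lies in $[1,\sqrt2]$.

**Theorem 5.1 (Independent Covariates).** *Over $\mathfrak P_{\rm ind}$, joint selection has cost $\lambda$ and separate selection has cost $2\varrho\lambda$.*

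*Proof.* See Appendix B. □

The reason is geometric. Joint selection overlooks a covariate when its three standardized coefficients lie in a ball. Separate selection overlooks it throughout the circumscribed cube. The resulting bias is a quadratic form in those coefficients.

**Theorem 5.2 (Dependent Covariates).** *Over $\mathfrak P_{\rm all}$, the cost of joint selection is at least $2$ for every price, and it is infinite if $\lambda=1$. If $\lambda>1$, it is at most*

$$\max\Big\{\lambda,\frac{\lambda}{\lambda-1}\Big\},$$

*with equality whenever $s\to\infty$.*

*Proof.* See Appendix B. □

The second term arises when joint selection discards nearly all the direct causes in favor of proxies that also fit the noise.

**Theorem 5.3 (Optimal Selection Cost).** *Every estimator has cost at least $1$ over $\mathfrak P_{\rm ind}$. The polarized estimator has cost at most $\lambda$ over $\mathfrak P_{\rm all}$. With $\lambda=1$ it is therefore optimal over both classes.*

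*Proof.* See Appendix C. □

**Corollary 5.4 (Exact Minimax Risk).** *For $\mathfrak P=\mathfrak P_{\rm ind}$ or $\mathfrak P_{\rm all}$, let*

$$
\mathcal R_N(t)=\inf_{\hat\psi}\sup_{\mathfrak P}\ \mathbb E\min\left\{\frac{(\hat\psi-\psi)^2}{v^2\{1/N+(s\log P/N)^2\}},\ t\right\}.
$$

*Then $\limsup_N\mathcal R_N(t)\le1$ for every $t$, and $\lim_{t\to\infty}\liminf_N\mathcal R_N(t)=1$.*

*Proof.* See Appendix D. □

**Remark 5.5.** The costs compare as follows.

| Procedure | Independent covariates | Arbitrary covariates |
|---|---|---|
| Separate, $\lambda=1$ | $2\varrho$ | at least $2\varrho$ |
| Joint, $\lambda=1$ | $1$ | $\infty$ |
| Joint, $\lambda=2$ | $2$ | $2$ |
| Polarized, $\lambda=1$ | $1$ | $1$ |
| Best possible | $1$ | $1$ |

The upper bounds over $\mathfrak P_{\rm all}$ allow the columns of $X$ to be indicators of rectangles. They therefore cover prognostic functions that are sums of trees, with $s$ counting leaves and $P$ counting candidate rectangles.

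## 6 Limitations and future directions

The exposure in (1) is continuous, the errors are Gaussian and the effects are constant. We have not determined the constants for a probit exposure, for heterogeneous effects, or for the full tree posterior. Our least favorable laws have shrinking coefficients, so they do not contradict consistency results that assume fixed signals.

The upper bounds do not use $\log s=o(\log P)$, but we claim sharpness only under that condition. The designs that give infinite cost at $\lambda=1$ contain redundant columns. Those used for $\lambda>1$ are nonsingular Gaussian designs. Finally, (5) and (6) involve a search over subsets. Whether a polynomial-time estimator attains cost $1$ over a broad class of dependent designs remains open.

## References

T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition, 2003.

A. Belloni, V. Chernozhukov, and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*, 81:608–650, 2014.

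L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45:615–646, 2017.

O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45:923–958, 2017.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

R. Gnanadesikan and J. R. Kettenring. Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics*, 28:81–124, 1972.

Y. Guo, S. Ghosh, H. Weng, and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.

Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526, 2010.

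C. Kim and H. Kim. Joint confounder selection for causal mediation analysis in high dimensions. *Advances in Neural Information Processing Systems*, 2026.

C. Kim, M. Tec, and C. Zigler. Bayesian nonparametric adjustment of confounding. *Biometrics*, 79:3252–3265, 2023.

A. R. Linero. Bayesian regression trees for high-dimensional prediction and variable selection. *Journal of the American Statistical Association*, 113:626–636, 2018.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43:991–1026, 2015.

M. E. Sobel. Asymptotic confidence intervals for indirect effects in structural equation models. *Sociological Methodology*, 13:290–312, 1982.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

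C. Wang, G. Parmigiani, and F. Dominici. Bayesian effect estimation accounting for adjustment uncertainty. *Biometrics*, 68:661–671, 2012.

## Appendix A: Preliminary lemmas

Statements about random quantities hold with probability tending to one, uniformly over the class under discussion. The only properties of $K$ that we use are $s=o(K)$ and $K\le N/L$.

Put $\Lambda_0=L+2\log L$ and $\omega=s\sqrt{\log L}$. For a set $S$, write $V=S\cap\mathcal C$ and $J=S\setminus\mathcal C$, and define the nonnegative quantities

$$
f(S)=\ell(S)-\ell(S\cup\mathcal C),\qquad g(S)=\ell(\mathcal C)-\ell(S\cup\mathcal C),\qquad g_0(S)=\ell(V)-\ell(S).
$$

**Lemma A.1 (Fit gained from noise).** *Over $\mathfrak P_{\rm all}$,*

$$\sum_{|S|\le K}e^{g(S)-|J|\Lambda_0}\le e^\omega .$$

*In particular, $g(S)\le|J|\Lambda_0+\omega$ whenever $|S|\le K$. Over $\mathfrak P_{\rm ind}$, the same statements hold for $g_0$.*

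*Proof.* Add the columns of $J$ one at a time. A column already in the current span changes nothing. Any other column multiplies the residual determinant by a $\mathrm{Beta}((n-3)/2,3/2)$ variable, where $n\ge N-s-K$ is the current residual dimension, and these factors are independent.

For $g$, this is the usual factorization of Wilks' statistic given $X$ [Anderson, 2003, Section 8.4], since the model with $\mathcal C$ is correct. For $g_0$, condition on $W$ and on the columns already used. The new residual column has a uniformly distributed direction in $\mathbb R^n$. The factor is one minus the squared length of the projection of this direction onto a fixed three-dimensional subspace.

Let $\vartheta=1-3/L$. For large $N$ we have $n-3-\vartheta N\ge N/L$. Hence the moment of order $-\vartheta N/2$ of each factor is

$$
\frac{\Gamma(n/2)}{\Gamma((n-3)/2)}\cdot\frac{\Gamma((n-3-\vartheta N)/2)}{\Gamma((n-\vartheta N)/2)}\le CL^{3/2}.
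$$

The map $x\mapsto x^\vartheta$ is subadditive, and $\vartheta\Lambda_0=L+2\log L-O(1)$. Therefore

$$
\mathbb E\Big(\sum_Se^{g(S)-|J|\Lambda_0}\Big)^{\vartheta}\le2^s\sum_{k\ge0}\frac{(CPL^{3/2}e^{-\vartheta\Lambda_0})^k}{k!}\le2^{s+1},
$$

and likewise for $g_0$. Markov's inequality completes the proof, because $\omega/s\to\infty$. □

**Lemma A.2 (Comparison with a competing set).** *Let $\hat S$ be the joint selection. Over $\mathfrak P_{\rm all}$, simultaneously for all $|S|\le K$,*

$$
f(\hat S)+|\hat V|\Lambda+|\hat J|(\Lambda-\Lambda_0)\le\ell(S)-\ell(\mathcal C)+|S|\Lambda+2\omega.\tag{7}
$$

*Over $\mathfrak P_{\rm ind}$ we also have*

$$
\ell(\hat V)+|\hat V|\Lambda\le\ell(S)+|S|\Lambda+2\omega,\qquad|\hat J|=o(s).\tag{8}
$$

*Statement (8) also holds for each $\hat S_k$, with $\ell_k$ in place of $\ell$.*

*Proof.* Let $Q(S)=\ell(S)+|S|\Lambda$, with minimum $Q^*$. Call $S$ bad if

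$$Q(S)+g(S)-|J|\Lambda_0>Q^*+2\omega.$$

By Lemma A.1, a mode is not bad. Since $\pi(S\mid\mathcal D)\le e^{Q^*-Q(S)}$, the same lemma bounds the total mass of the bad sets by $e^{-\omega}$. So a draw is not bad either, with probability tending to one. This gives (7).

The same argument with $g_0$ gives $Q(\hat V)+|\hat J|(\Lambda-\Lambda_0)\le Q^*+2\omega$. Since $Q(\hat V)\ge Q^*$ and $\Lambda-\Lambda_0\ge\log L$, both parts of (8) follow. The argument applies to $\ell_k$ because $0\le\ell_k(V)-\ell_k(S)\le g_0(S)$. □

Let $\bar W=WT^{-\top}$. Its columns have conditional means $X\beta_A/\sigma_A$, $X\beta_M/\sigma_M$ and $X\beta_Y/\sigma_Y$, and its noise matrix is $E$. Define the positive semidefinite matrices

$$
U_S=\tfrac12\bar W^\top(\Pi_{S\cup\mathcal C}-\Pi_S)\bar W,\qquad Z_S=\tfrac12\bar W^\top(\Pi_{S\cup\mathcal C}-\Pi_{\mathcal C})\bar W.
$$

**Lemma A.3 (Linearization).** *Uniformly over sets with $f(S)+g(S)=O(sL)$ or $\operatorname{tr}(U_S+Z_S)=O(sL)$,*

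$$
f(S)=\operatorname{tr}U_S+o(sL),\qquad g(S)=\operatorname{tr}Z_S+o(sL),
$$

$$
\ell_k(S)-\ell_k(\mathcal C)=(U_S-Z_S)_{kk}+o(sL),
$$

$$
N\{\psi(R_S)-\psi(R_{\mathcal C})\}=2\operatorname{tr}\{G(U_S-Z_S)\}+o(sL).\tag{9}
$$

*Consequently,*

$$
N|\psi(R_S)-\psi(R_{\mathcal C})|\le v\{f(S)+g(S)\}+o(sL).\tag{10}
$$

*Proof.* Let $\bar R_S=T^{-1}R_ST^{-\top}/N$. Then $\bar R_{\mathcal C}=I+o(1)$, and

$$\bar R_{S\cup\mathcal C}=\bar R_{\mathcal C}-2Z_S/N,\qquad \bar R_S=\bar R_{S\cup\mathcal C}+2U_S/N.$$

Either hypothesis forces all three matrices to be $I+o(1)$. Under the first, this is because each pair in the display is ordered and has determinant ratio $1+o(1)$.

The expansions now follow from the mean value theorem. At $I$, the derivatives in direction $D$ of the log determinant, the logarithm of the $k$th pivot and $\psi(T\cdot T^\top)$ are $\operatorname{tr}D$, $D_{kk}$ and $\operatorname{tr}(GD)$. Finally, (10) follows because $G$ has operator norm $v/2$. □

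We also use the following bound [Davidson and Szarek, 2001, Theorem II.13]. The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$. A union bound and (2) give:

**(G)** Among $O(P)$ independent standard Gaussian columns, every submatrix with $O(s)$ columns has all its singular values equal to $(1+o(1))\sqrt N$.

## Appendix B: Proofs of Theorems 5.1 and 5.2

### Proof of Theorem 5.1

Let $\hat S$ be the final adjustment set of either procedure. By (8), $|\hat J|=o(s)$. Lemma A.1 then gives $g(\hat S)=o(sL)$ and $g_0(\hat S)=o(sL)$. The second bound implies $\|R_{\hat S}-R_{\hat V}\|=o(sL)$ whenever $R_{\hat V}=O(N)$. In that case we may replace $\hat S$ by $\hat V$ in the estimate.

**Upper bounds.** For joint selection, (7) with $S=\mathcal C$ gives $f(\hat S)\le s\Lambda+2\omega$. By (10), the cost is at most $\lambda$.

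For separate selection, (8) with $S=\mathcal C$ gives

$$\ell_k(\hat V)\le\ell_k(\hat V_k)\le\ell_k(\mathcal C)+s\Lambda+2\omega,\qquad k=1,2,3.$$

Thus Lemma A.3 applies to $\hat V$, for which $Z_{\hat V}=0$. Each diagonal entry of $U_{\hat V}$ is at most $s\Lambda+o(sL)$. By positive semidefiniteness, every entry obeys this bound in absolute value. By (9), the distance to the oracle is at most $\{2(|p|+|q|)s\Lambda+o(sL)\}/N$. The cost is therefore at most $2\varrho\lambda$.

**Lower bounds.** Give each of $s$ covariates the standardized coefficients

$$(\beta_{Aj}/\sigma_A,\ \beta_{Mj}/\sigma_M,\ \beta_{Yj}/\sigma_Y)=\sqrt{2/N}\,\theta^\top,\qquad\|\theta\|^2=O(L).$$

By (G), $\|(I-\Pi_V)X_{\mathcal C}\mathbf 1\|^2=(1+o(1))N(s-|V|)$ uniformly over $V\subseteq\mathcal C$. Also $\|\Pi_{\mathcal C}E\|_F^2=o(sL)$. Hence

$$
U_V=(s-|V|)\theta\theta^\top+o(sL).\tag{11}
$$

Fix $\epsilon\in(0,1)$. For joint selection, take $\theta=\sqrt{(1-\epsilon)\Lambda}\,e_+$. By (11) and Lemma A.3, inequality (8) with $S=\emptyset$ becomes $\epsilon\Lambda|\hat V|\le o(sL)$. Thus $|\hat V|=o(s)$, and (9) equals $(1-\epsilon)vs\Lambda+o(sL)$.

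For separate selection, choose $\Sigma$ attaining $\varrho$. Take $\theta_k=\pm\sqrt{(1-\epsilon)\Lambda}$, with signs chosen so that $\theta^\top G\theta=(1-\epsilon)(|p|+|q|)\Lambda$. The same comparison gives $|\hat V_k|=o(s)$ for each $k$. Hence (9) equals $2(1-\epsilon)\varrho vs\Lambda+o(sL)$.

Letting $\epsilon\downarrow0$ proves both lower bounds. □

### Proof of Theorem 5.2

**Step 1: Upper bound for $\lambda>1$.** Inequality (7) with $S=\mathcal C$ and Lemma A.1 give

$$
|\hat J|\le\frac{s\Lambda+2\omega}{\Lambda-\Lambda_0},\qquad f(\hat S)+g(\hat S)\le s\Lambda+|\hat J|(2\Lambda_0-\Lambda)+3\omega.\tag{12}
$$

The last bound is linear in $|\hat J|$. At the two ends of the permitted range it equals $\lambda sL$ and $\lambda sL/(\lambda-1)$, up to $o(sL)$. Now apply (10).

**Step 2: A design with proxies.** Theorem 5.1 already gives the lower bound $\lambda$. For the other term, let $\lambda>1$. Fix positive integers $a,b$ with $b(\lambda-1)<a\lambda$, and assume that $a=1$ or $s\to\infty$. We show that the cost is at least $b/a$.

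Fix a small $\eta>0$. Constants in $O(\cdot)$ below do not depend on $\eta$. Form $r=\lfloor s/a\rfloor$ independent groups of covariates, and put $k=rb$. In each group, take independent standard normal variables $H_1,\dots,H_b$, $H_1',\dots,H_a'$ and $\xi_1,\xi_2,\dots$. Let $H=\sum_iH_i$, and let $\bar H'$ be the mean of the $H_j'$. The group consists of:

- $a$ confounders $H/a+H_j'-\bar H'$, whose sum is $H$;
- $b$ blocks of proxies, where block $i$ consists of variables $H_i+\eta\xi_j$, each with its own $\xi_j$.

Divide the $P-ra$ proxies among the $k$ blocks as evenly as possible. The $N$ rows of $X$ are independent copies of this vector. Choose the coefficients of the confounders so that

$$
\bar W=\mu e_+^\top+E,\qquad\mu=\eta^{-1}\sqrt{2L/N}\sum_{\rm groups}H\in\mathbb R^N.
$$

**Step 3: A competing set.** Let $S_0$ contain, from each block, the proxy that maximizes $\langle\xi_j,Ee_+\rangle$. Each block has $P^{1-o(1)}$ members. Conditioning on $E$ therefore shows that all $k$ maxima are at least $(1-o(1))\sqrt{2NL}$.

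Fit $\bar We_+$ by giving these proxies the coefficient $\eta^{-1}\sqrt{2L/N}$. The residual is $Ee_+-\sqrt{2L/N}\sum_{j\in S_0}\xi_j$. By (G), its squared norm is at most $\|Ee_+\|^2-2kL+o(sL)$. Fitting the directions orthogonal to $e_+$ by zero, we obtain

$$\operatorname{tr}(U_{S_0}-Z_{S_0})\le-kL+o(sL).$$

Lemmas A.1 and A.3, applied to $S_0\cup\mathcal C$, give $\operatorname{tr}Z_{S_0}=O(sL)$. So Lemma A.3 applies to $S_0$, and $\ell(S_0)-\ell(\mathcal C)\le-kL+o(sL)$. Substituting $S_0$ in (7) yields

$$
f(\hat S)+|\hat V|\Lambda+|\hat J|(\Lambda-\Lambda_0)\le k(\lambda-1)L+o(sL).\tag{13}
$$

In particular, $|\hat S|=O(s)$ and $|\hat J|\le k+o(s)$. Writing $U=U_{\hat S}$ and $Z=Z_{\hat S}$, we have $\operatorname{tr}U=O(sL)$ and $\operatorname{tr}Z\le kL+o(sL)$.

**Step 4: The selected set.** For each group, let $d^2$ be the population residual variance of $H/\eta$ on that group's selected covariates. There are three types of group.

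- *Replaced:* exactly one proxy is selected from each block, and nothing else. Then $d^2=b/(1+\eta^2)$, and the group contributes $b(\lambda-1)$ to $\lambda|\hat V|+(\lambda-1)|\hat J|$.
- *Deficient:* some confounder $j$ and some entire block $i$ are missed. The variable $H_i+H_j'$ is then uncorrelated with every selected covariate and has covariance $1$ with $H$. Hence $d^2\ge1/(2\eta^2)$.
- *Expensive:* any other group. It contributes at least $b(\lambda-1)+c_0$, where $c_0=\min\{\lambda-1,\ a\lambda-b(\lambda-1)\}>0$.

By (G), applied to the latent columns, $\tfrac12\|(I-\Pi_{\hat S})\mu\|^2=(1+o(1))L\sum d^2$. Moreover,

$$(I-\Pi_{\hat S})\mu=(\Pi_{\hat S\cup\mathcal C}-\Pi_{\hat S})(\bar We_+-Ee_+),$$

and $\|\Pi_{\hat S\cup\mathcal C}Ee_+\|^2=2e_+^\top Ze_++o(sL)$. The triangle inequality gives

$$
\Big(L\sum d^2\Big)^{1/2}\le(\operatorname{tr}U)^{1/2}+(e_+^\top Ze_+)^{1/2}+o(\sqrt{sL}).\tag{14}
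$$

The right side is $O(\sqrt{sL})$, so only $O(\eta^2s)$ groups are deficient. Every other group contributes at least $(1-o(1))b(\lambda-1)L$ to the left side of (13). These contributions exhaust its right side up to $O(\eta^2sL)$. Therefore $\operatorname{tr}U=O(\eta^2sL)$, and only $O(\eta^2s)$ groups are expensive.

All but $O(\eta^2s)$ groups are thus replaced, and (14) gives $e_+^\top Ze_+\ge(1-O(\eta))kL$. The bound on $\operatorname{tr}Z$ then gives $e_-^\top Ze_-=O(\eta sL)$. By (4) and (9),

$$N\{\psi(R_{\hat S})-\psi(R_{\mathcal C})\}=-(1+O(\eta))\,vkL .$$

Since $k/s\to b/a$ and $\eta$ is arbitrary, the cost is at least $b/a$.

If $s\to\infty$, let $b/a\uparrow\lambda/(\lambda-1)$. For arbitrary $s$ and $1<\lambda<2$, the choice $(a,b)=(1,2)$ gives cost at least $2$.

**Step 5: The case $\lambda=1$.** Fix an integer $b\ge2$ and put $\kappa=b/(b+1)$. Use the design of Step 2 with $a=1$ on $P'=\lfloor P^\kappa\rfloor$ columns, and set the other columns to zero.

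The zero columns do not affect a mode. They change the marginal weights of subsets of the first $P'$ columns by factors in $[1,\exp(Pe^{-\Lambda})]$, which are $1+o(1)$. We may therefore ignore them.

Relative to $\log P'$, the price has limit $\lambda'=1+1/b$, and $b(\lambda'-1)<\lambda'$. Steps 2–4, with $P'$ in place of $P$, show that the cost is at least $\kappa b$. Let $b\to\infty$. □

## Appendix C: Proof of Theorem 5.3

**Upper bound.** Define $\Delta(u)=F(u)-\frac N2\log(u^\top R_{\mathcal C}u)$. Taking $S=\mathcal C$ in the definition of $F$ gives $\Delta(u)\le s\Lambda$.

For the other direction, note that the smallest eigenvalue of a symmetric matrix between $0$ and $I$ is at least its determinant. Hence, for every $u$ and $S$,

$$
\frac{u^\top R_Su}{u^\top R_{\mathcal C}u}\ge\frac{u^\top R_{S\cup\mathcal C}u}{u^\top R_{\mathcal C}u}\ge\frac{\det R_{S\cup\mathcal C}}{\det R_{\mathcal C}}=e^{-2g(S)/N}.
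$$

By Lemma A.1,

$$
-\omega\le\Delta(u)\le s\Lambda\qquad\text{simultaneously for all }u\ne0.\tag{15}
$$

By (12) and Lemma A.3, the pilot satisfies $R_{\mathcal C}=\tilde T(I+D)\tilde T^\top$ with $\|D\|=O(sL/N)$. Since $u_\pm^\top R_{\mathcal C}u_\pm=1+\tilde e_\pm^\top D\tilde e_\pm$, equations (3) and (4) give

$$
\psi(R_{\mathcal C})=\psi(\tilde R)+\frac{\tilde v}2\log\frac{u_+^\top R_{\mathcal C}u_+}{u_-^\top R_{\mathcal C}u_-}+O(\|D\|^2).
$$

Subtracting this from (6) yields

$$
\hat\psi_{\rm pol}-\psi(R_{\mathcal C})=\frac{\tilde v}N\{\Delta(u_+)-\Delta(u_-)\}+O(\|D\|^2).\tag{16}
$$

We have $\tilde v/v\to1$ and $\|D\|^2=o(sL/N)$. By (15), the cost is at most $\lambda$.

**Lower bound.** Fix $\epsilon\in(0,1)$ and put $\theta^2=2(1-\epsilon)L/N$. Let $\Omega$ lie in a closed ball inside the interior of $\mathcal K$, and evaluate $T,v,e_\pm$ at $\Omega$. Let $e$ denote either $e_+$ or $e_-$.

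Take $s$ disjoint blocks of $m=\lfloor P/s\rfloor$ covariates, and draw an index $j_i$ uniformly from block $i$, independently across blocks. For $0\le k\le s$, let $\mathbb Q_k$ be the mixture law under which $X$ is standard Gaussian and

$$
WT^{-\top}=\theta\sum_{i\le k}X_{\cdot j_i}\,e^\top+E\,(I-k\theta^2ee^\top)^{1/2}.
$$

Under $\mathbb Q_0$, the rows of $W$ are $\mathcal N(0,\Omega)$ and are independent of $X$. The law $\mathbb Q_s$ is a mixture of members of $\mathfrak P_{\rm ind}$. We claim that

$$
\|\mathbb Q_s-\mathbb Q_0\|_{\rm TV}\to0\quad\text{uniformly in }\Omega.\tag{17}
$$

To compare $\mathbb Q_k$ with $\mathbb Q_{k-1}$, reveal $j_1,\dots,j_{k-1}$. This can only increase the distance. Put

$$
y=\frac{WT^{-\top}e-\theta\sum_{i<k}X_{\cdot j_i}}{\sqrt{1-(k-1)\theta^2}},\qquad\rho^2=\frac{\theta^2}{1-(k-1)\theta^2}=(1+o(1))\theta^2 .
$$

Under $\mathbb Q_{k-1}$, the vector $y$ is standard normal and independent of $X$. Under $\mathbb Q_k$, each entry has correlation $\rho$ with the corresponding entry of $X_{\cdot j_k}$. Nothing else changes.

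The likelihood ratio is therefore $m^{-1}\sum_j\mathcal L_j$, summed over block $k$. Here $\mathcal L_j$ is the ratio of the correlated to the independent density of $(y,X_{\cdot j})$. Under $\mathbb Q_{k-1}$ and given $y$, the $\mathcal L_j$ are independent with mean one. A Gaussian integral gives

$$
\mathbb E\mathcal L_j^{1+\epsilon}=(1-\rho^2)^{-\epsilon N/2}(1-\epsilon^2\rho^2)^{-N/2}=P^{\epsilon(1-\epsilon^2)+o(1)}.
$$

For independent centered variables, $\mathbb E|\sum\chi_j|^{1+\epsilon}\le2\sum\mathbb E|\chi_j|^{1+\epsilon}$ [von Bahr and Esseen, 1965]. Applying this conditionally on $y$, we find

$$
\mathbb E\Big|m^{-1}\sum_j\mathcal L_j-1\Big|^{1+\epsilon}\le4m^{-\epsilon}\,\mathbb E\mathcal L_1^{1+\epsilon}=P^{-\epsilon^3+o(1)} .
$$

For large $N$, each of the $s$ steps thus contributes at most $P^{-\epsilon^3/3}$ to the total variation distance. Since $s=P^{o(1)}$, (17) follows.

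Write $\mathbb Q^\pm$ for $\mathbb Q_s$ with $e=e_\pm$. Its residual covariance is $\Sigma^\pm=T(I-s\theta^2e_\pm e_\pm^\top)T^\top=\Omega+o(1)$. By (11) and (9), under $\mathbb Q^\pm$,

$$\psi(R_{\mathcal C})=\psi(R_\emptyset)\mp(1-\epsilon+o(1))\,vsL/N .$$

Suppose that $\hat\psi$ has cost below $1-\epsilon$. Then the event $\{\hat\psi<\psi(R_\emptyset)\}$ has probability tending to one under $\mathbb Q^+$ and to zero under $\mathbb Q^-$. This contradicts (17). Let $\epsilon\downarrow0$. □

## Appendix D: Proof of Corollary 5.4

By passing to subsequences, assume that $sL/\sqrt N\to h\in[0,\infty]$.

**Lower bound.** By (3),

$$\psi(\Sigma^\pm)=\psi(\Omega)\mp(1-\epsilon+o(1))\,vsL/N.$$

The maximal risk is at least the average of the Bayes risks under $\mathbb Q^+$ and $\mathbb Q^-$. The loss is bounded, so (17) allows both expectations to be taken under $\mathbb Q_0$, with error $o(1)$. We then use

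$$
\tfrac12\min\{(x+d)^2,t\}+\tfrac12\min\{(x-d)^2,t\}\ge\min\{x^2+d^2,\ t/2\}.\tag{18}
$$

If $h=\infty$, measure errors in units of $vsL/N$. With $d=1-\epsilon$ and $t\ge2$, inequality (18) gives the bound $(1-\epsilon)^2$.

If $h<\infty$, take $x=\sqrt N\{\hat\psi-\psi(\Omega)\}/v$ and $d=(1-\epsilon)h$. Under $\mathbb Q_0$, the design is ancillary, and the model $\mathcal N(0,\Omega)$ is regular with efficient variance $v^2$ for $\psi$. By the local asymptotic minimax theorem [van der Vaart, 1998, Theorem 8.11], the maximal expectation over $\Omega$ of the right side of (18) is asymptotically at least its value for standard normal $x$. As $t\to\infty$ and $\epsilon\downarrow0$, that value tends to $1+h^2$, as required.

**Upper bound.** If $h=0$ or $h=\infty$, one of the two sources of error is negligible, and Theorem 5.3 suffices. For $0<h<\infty$, we must show that the selection error does not reinforce the oracle's sampling error.

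Fix a price with $\lambda>1$. Compute the pilot from $\lceil N/\log N\rceil$ observations, and compute $F$ from the rest. Their number is $(1-o(1))N$, and we continue to write $N$ for it. A common rescaling of $u_+$ and $u_-$ does not affect (6). By (12), the pilot covariance estimate has error $O_p(\log N/\sqrt N)$. Thus (16) holds with remainder $o(N^{-1/2})$.

Condition on $X$ and on the pilot, so that $u=u_\pm$ is fixed. The vector $y=Wu/(u^\top\Sigma u)^{1/2}$ is Gaussian with identity covariance. Put

$$w_S=\|(\Pi_{S\cup\mathcal C}-\Pi_S)y\|,\qquad z_S=\|(\Pi_{S\cup\mathcal C}-\Pi_{\mathcal C})y\|.$$

Then

$$
\Delta(u)=\min_S\Big\{\frac N2\log\Big(1+\frac{w_S^2-z_S^2}{\|(I-\Pi_{\mathcal C})y\|^2}\Big)+|S|\Lambda\Big\},
$$

where the denominator is $(1+o(1))N$.

Lemma A.1 and $\lambda>1$ give constants $c_1$ and $c_2<c_3$ with the following properties. Terms with $|S|>c_1s$ exceed $2s\Lambda$. The remaining terms have $z_S^2\le c_2sL$. Among these, terms with $w_S^2\ge c_3sL$ also exceed $2s\Lambda$, whether or not the logarithm is linearized. Since $\Delta(u)\le s\Lambda$, setting $B^2=c_3sL$ gives $\Delta(u)=\Delta^*+o(sL)$, where

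$$
\Delta^*=\min_{|S|\le c_1s}\Big\{\tfrac12\min(w_S,B)^2-\tfrac12\min(z_S,B)^2+|S|\Lambda\Big\}.
$$

This is a $2B$-Lipschitz function of $y$. By the Gaussian Poincaré inequality, its conditional variance is at most $4B^2=o(s^2L^2)$.

Together with (15) and (16), this shows that

$$
\frac{\sqrt N}{v}(\hat\psi_{\rm pol}-\psi)=\frac{\sqrt N}v\{\psi(R_{\mathcal C})-\psi\}+b_N+o_p(1),
$$

where $|b_N|\le\lambda h$ and $b_N$ is random only through $X$ and the pilot. Given these, the first term is asymptotically standard normal, uniformly over $\mathfrak P_{\rm all}$. Every truncated second moment is therefore asymptotically at most $1+\lambda^2h^2$. Letting $\lambda\downarrow1$ completes the proof. □
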